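# The Price of Keeping a Pebble: Lower Bounds for Mapping Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bender, Fernández, Ron, Sahai and Vadhan showed that one pebble lets a robot map an unlabeled, strongly connected directed graph in polynomial time, given a bound $N$ on the number $n$ of vertices. Without such a bound, $\Theta(\log\log n)$ pebbles are needed. We study how small the polynomials can be, for fixed outdegree $d\ge2$ and with time measured in moves.

We show: (1) Let $N$ be polynomial in $n$. Every one-pebble algorithm that never errs, and whose expected time is subexponential in $N$, needs $\tilde\Omega(\min\{N^2n,\,Nn^{5/2}\})$ expected moves on some graph with at most $n$ vertices. For $N\ge n^{3/2}$ and $d\geq 3$, this is tight up to logarithmic factors on graphs in which some edge label always leads to the same vertex. (2) Without a bound on $n$, every deterministic algorithm with $O(\log\log n)$ pebbles needs $n^{3+\Omega(1)}$ moves. With $c\log\log n+O(1)$ distinguishable pebbles, where $c\le1$, the best deterministic exponent lies between $2^{1/c}+5/2$ and $2^{1/c}+4$.

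## 1 Introduction

A robot in a directed graph whose vertices all look alike can learn only by leaving a marker and meeting it again. Since it cannot retrace its steps, it may lose any marker that it leaves. Bender, Fernández, Ron, Sahai and Vadhan [2] showed that this danger can be avoided at polynomial cost, and asked whether their running time can be substantially reduced. In this paper we prove lower bounds on that cost.

**The problem.** The environment is a strongly connected directed graph with $n$ unlabeled vertices and fixed outdegree $d\ge2$. The edges leaving each vertex have distinct labels. The robot follows edges, drops and retrieves pebbles, and must output a copy of the graph.

Given one pebble and a bound $N\ge n$, the algorithm of [2] makes $O(N^2n^6)$ moves. Given no bound, it is run with increasing guesses for $N$. For $\lceil c\log\log n\rceil$ pebbles, the analysis in [2] then gives a polynomial of degree $8\lceil2^{1/c}\rceil+1$.

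We obtain the following results.

- Let $N$ be polynomial in $n$. Consider a one-pebble algorithm, possibly randomized, that never errs and takes $2^{o(N)}$ expected moves on all graphs with at most $N$ vertices. It needs $\tilde\Omega(\min\{N^2n,Nn^{5/2}\})$ expected moves on some graph with at most $n$ vertices (Theorem 1).
- For $d\ge3$ our hard graphs have a *reset label*, which leads from every vertex to the same vertex. There is an algorithm of the above kind that learns every graph with a reset label in $\tilde O(Nn^{5/2})$ expected moves (Theorem 2). So the exponent $5/2$ is exact for this class when $N\ge n^{3/2}$.
- If a deterministic algorithm is given no bound, uses $c\log\log n+O(1)$ pebbles and makes $O(n^\alpha)$ moves, then
$$\alpha\ \ge\ \min\{2^{1/c}+5/2,\ 2^{1+1/c}+1\}\ >\ 3 .$$
For $c\le1$, every exponent above $2^{1/c}+4$ is achievable with distinguishable pebbles. Cubic deterministic time requires $\Omega(\log n/\log\log n)$ pebbles (Theorems 3 and 4).

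Our algorithms serve to locate the move complexity. They use exponential computation between moves.

**Intuition.** Before it drops the pebble on an unfamiliar route, the robot of [2] follows the route $N$ times. Our first step is to show that, on suitable graphs, some such rehearsal is unavoidable. A route of length about $n$ then costs about $Nn$ moves. Our second step is to build a graph with about $n$ consecutive stages, each of which requires about $\sqrt n$ routes to be rehearsed. The product of these three quantities is $Nn^{5/2}$.

**Stand-ins.** Suppose the robot leaves the pebble behind on a route that it has rarely taken. We construct another graph that counts the uses of the route and diverts the robot at exactly this moment. The difficulty is that the robot may have run many other experiments during the count, and the new graph must reproduce all their outcomes with few vertices. We show by induction that any experiment that is expensive to reproduce must itself have taken a long time to rehearse.

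**Decoys.** Each stage is a short combination lock whose wrong edges lead to random places in a wide layered graph. Until the robot sees two different routes meet in that graph, it cannot tell right edges from wrong ones. By the birthday bound, this takes about $\sqrt n$ routes. On passing a stage the robot crosses an edge that it has never used, and its rehearsals must begin again.

**Related work.** Dudek et al. [8] map undirected graphs with a pebble. Bender and Slonim [3] map directed graphs with two robots. They also show that a constant number of pebbles is insufficient for polynomial time when no bound on $n$ is known. Fraigniaud and Ilcinkas [9] study the memory needed in directed graphs. Disser, Hackfeld and Klimm [7] determine the number of pebbles needed with little memory in undirected graphs. For fixed outdegree, we know of no published lower bound on moves above $\Omega(n^2)$, which a combination lock gives even when vertices are labeled as in [6].

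The closest result to Theorem 4 is the $\Omega(\log\log n)$ pebble bound of [2]. For deterministic robots its proof can be tuned to give $\alpha\ge2^{1/c}$, which does not exclude cubic time for large $c$. Unlike Theorem 4, it also covers algorithms that may err.

We use several known ideas. Trapping a pebbleless robot in a lock comes from [3, 2]. Hiding a rarely used edge from a fixed walk underlies the bounds of Borodin, Ruzzo and Tompa [4] for traversal sequences and of Pattanayak [13] for agents without pebbles. We use the string-matching automaton of Aho and Corasick [1], and Robson's combination of a modular counter with a pattern matcher [14]. Our algorithms combine the cycling technique of [2] with the halving method of learning theory [11, 10].

## 2 Preliminaries

A *map* is a directed graph in which each vertex has at most one outgoing edge for each of $d$ labels. An absent edge is *missing*. A *graph* is a strongly connected map with no missing edges. We write $vy$ for the vertex reached from $v$ by the word $y$. Logarithms have base 2, constants may depend on $d$, and $\tilde O$ and $\tilde\Omega$ hide powers of $\log N$.

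A *robot* is a deterministic strategy with any number of distinguishable pebbles. It observes only the pebbles at its current vertex. A randomized algorithm becomes a robot when its coins are fixed. An algorithm *learns* a graph if it outputs an isomorphic copy with its current position marked. It is *zero-error* if it does so with probability 1.

A zero-error algorithm visits every vertex, provided it must also be correct on graphs with one more vertex. Otherwise we could subdivide an edge leaving an unvisited vertex without changing the run.

**Cycling.** Lemma 1 of [2] states that a robot with one pebble, given a closed path of length $\ell$ from its position, can map the subgraph traversed by that path in $O(n\ell)$ moves. If $vW^j=v$ for some $j\ge1$, we call the subgraph traversed by $W^j$ from $v$, with $v$ distinguished, a *$W$-map* of the graph.

The procedure **cycle**$(W,N)$ follows $W$ exactly $N$ times and drops a pebble. It then follows $W$ up to $N$ more times, until it finds that pebble at the end of a repetition. If this takes $j$ repetitions, then $j\le n$, and the procedure returns the $W$-map at the current vertex in $O((N+nj)|W|)$ moves in total. The pebble is always found if $N\ge n$. A returned map with no missing edges is the whole graph.

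**Three labels.** It suffices to prove our lower bounds for the labels $\{0,1,r\}$. An algorithm for $d>3$ handles such graphs by treating the extra labels as loops.

For $d=2$, replace each vertex $v$ by two vertices $v$ and $v'$. The edges of $v$ lead to $vr$ and $v'$, and those of $v'$ lead to $v0$ and $v1$. A robot in the original graph can simulate a robot in the doubled graph with no extra moves or pebbles. It remembers, for itself and for each pebble, which of the two copies is meant.

## 3 Learning with a Loose Bound on $n$

Section 3.1 formalizes what it means to protect a pebble, and Section 3.2 describes the hard graphs. Sections 3.3 and 3.4 show that a robot that protects its pebbles can experiment on few vertices in a given time. Section 3.5 deduces that it advances slowly. We prove Theorem 1 in Section 3.6 and give the matching algorithm in Section 3.7.

### 3.1 Cautious Robots and Stand-ins

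**Definition 1** *A robot is* $B$-cautious *if, started anywhere in any map with at most $B$ vertices, it has no pebble on the ground when it first attempts to follow a missing edge.*

Fix a run in a graph $G$. Move $t$ has label $x_t$ and leads from $v_{t-1}$ to $v_t$. It is *exposed* if some pebble is on the ground while it is made. Time $t$ is *clean* if $t=0$ or move $t$ is not exposed. The interval $(s,t]$ consists of moves $s+1,\dots,t$, and is cut short if the robot halts.

**Definition 2** *A* stand-in *for $(s,t]$ is a map with a walk $\tilde v_s,\dots,\tilde v_{t-1}$, labeled $x_{s+1},\dots,x_{t-1}$, such that:*

1. *The edge labeled $x_t$ is missing at $\tilde v_{t-1}$.*
2. *If $s\le i<j<t$ and all moves in $(i,j]$ are exposed, then $\tilde v_i=\tilde v_j$ if and only if $v_i=v_j$.*

*Let $\operatorname{cost}(s,t)$ be the least number of vertices in a stand-in, or $\infty$ if there is none. Put $\operatorname{cost}(t)=\operatorname{cost}(0,t)$ and $\operatorname{cost}(0)=0$.*

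**Lemma 1** *Suppose the robot is $B$-cautious, and let $s<t$.*

*(a) If $\operatorname{cost}(t)\le B$, then $t$ is clean.*

*(b) If $\operatorname{cost}(s)\le B$, then $\operatorname{cost}(t)\le\operatorname{cost}(s)+\operatorname{cost}(s,t)$.*

*(c) If the edge of move $t$ is not used earlier in $(s,t]$, then $\operatorname{cost}(s,t)\le|V(G)|$.*

**Proof:** (a) Suppose a pebble is dropped at time $i$ and stays on the ground until time $j$. All moves in $(i,j]$ are then exposed, and the pebble is seen at time $j$ exactly when $v_i=v_j$. By induction, the robot makes the same observations in the stand-in as in $G$. So move $t$ is its first attempt at a missing edge.

(b) Take disjoint stand-ins for the two intervals, and lead the final missing edge of the first to the start of the second. Move $s$ is not exposed, so condition 2 never compares a time before $s$ with a time from $s$ on.

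(c) Delete that edge from $G$. ∎

### 3.2 The Hard Graphs

Fix a constant $C$. Let $M=2^L$ be sufficiently large in terms of $C$, and let $Q$ be an integer with $M\le Q\le M^C$. The graphs will have $O(M)$ vertices, and $Q$ will be the number of rehearsals that we enforce. Put
$$D=\lceil2\log Q\rceil+2,\qquad w=\lfloor M/D\rfloor .$$

A *window* is a binary word of length $L$. To *shift in* a bit is to append it and drop the first letter. Using a de Bruijn sequence [5], list all windows as $\sigma_0=0^L,\sigma_1,\dots,\sigma_{M-1}$, so that each arises from its predecessor by shifting in a bit.

The robot starts at a vertex $z_0$. The label $r$ leads from every vertex to $z_0$. The edges labeled by bits are as follows.

- The **sea** has a vertex for each window. Each bit leads to the window obtained by shifting it in.
- The **corridor** is $z_0,\dots,z_{M-1}$, and we say that $z_i$ has window $\sigma_i$. For $i<M-1$, the bit that produces $\sigma_{i+1}$ leads from $z_i$ to $z_{i+1}$. The other bit leads to the sea vertex for the window that it produces. Both bits lead from $z_{M-1}$ to $a_{1,0}$.
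- The **lock** has stages $j=1,\dots,w$. Stage $j$ has vertices $a_{j,0},\dots,a_{j,D-1}$ and a *key* in $\{0,1\}^D$. Write $a_{j,D}=a_{j+1,0}$. Bit number $h+1$ of the key leads from $a_{j,h}$ to $a_{j,h+1}$. The other bit leads to a *target* in layer $h+1$ of the decoy. The vertex $a_{w+1,0}$ is the *goal*.
- The **decoy** has layers $1,\dots,D$, each with $w$ vertices. Each bit maps each layer but the last bijectively to the next.
- The **funnel** consists of the binary words of length less than $L$. Both bits lead to the empty word from the goal and from the last decoy layer. In the funnel each bit is appended, and a word of length $L$ is a sea vertex.

All keys and targets are chosen uniformly and independently. We delete the vertices unreachable from $z_0$, which affects no run. The result is a random graph $G$ with at most $5M$ vertices. The decoy bijections are fixed in advance by the next lemma.

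**Lemma 2** *The bijections can be chosen so that the following holds for every layer $i$. Any two distinct binary words of equal length at most $D-i$ lead to the same vertex from fewer than $D$ vertices of layer $i$.*

**Proof:** Choose the bijections at random, and consider the last position at which the words differ. There they apply independent bijections, and afterwards they apply a common one. So the number of agreeing starts is distributed as the number of fixed points of a random permutation. It is at least $D$ with probability at most $1/D!$. There are at most $D4^D<D!$ choices of layer and words. ∎

Corridor and sea vertices are *shallow*, and the others are *deep*. Let $\omega_t$ be the window obtained from $\sigma_0$ by shifting in the bits followed since the last $r$, or since the start. A window $u$ *occurs* at time $t$ if $\omega_t=u$. The construction has two properties that we use repeatedly.

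**(P1)** If $v_t$ is shallow, its window is $\omega_t$.

**(P2)** A walk from $z_0$ to a deep vertex that uses only bits is a simple path and begins with the entire corridor. A closed walk through a deep vertex uses $r$ and contains the entire corridor. A closed walk through $z_i$ contains $z_0,\dots,z_i$.

Until the end of Section 3.5 the robot is $B$-cautious, where
$$A=4(L+1)Q,\qquad B=(L+12)A\le 8L^2Q .$$
Lemmas 3–6 hold for every choice of keys and targets.

### 3.3 Rehearsing Windows

Let $X(s,t)$ be the set of windows, other than $\sigma_0$, of the shallow vertices entered by exposed moves in $(s,t]$. We first build a map, of size roughly $|X(s,t)|$, that reproduces the robot's experiments while watching for one further window.

Let $X$ be a set of windows, and let $u\notin X\cup\{\sigma_0\}$ be a window. Let $\ell$ be the largest index with $\sigma_0,\dots,\sigma_\ell\in X\cup\{\sigma_0\}$. For a binary word $y$, let $[y]$ be its longest suffix that is a prefix of a word in $X\cup\{\sigma_0,u\}$.

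The vertices of the *frame* $F(X,u)$ are $z_0,\dots,z_\ell$ and all prefixes of words in $X\cup\{\sigma_0,u\}$. There are at most $(L+1)(|X|+2)$ of them. The label $r$ leads to $z_0$, and the corridor edges up to $z_\ell$ are as in $G$. Any other bit $b$ leads from $z_i$ to $[\sigma_ib]$. From a prefix $y$, the bit $b$ leads to $[yb]$.

Put $f_t=v_t$ if $v_t\in\{z_0,\dots,z_\ell\}$, and $f_t=[\omega_t]$ otherwise. The frame *keeps* $z_0,\dots,z_\ell$ and the sea vertices in $X\cup\{\sigma_0\}$. If $v_t$ is kept, then $f_t=v_t$.

**Lemma 3** *(a) The sequence $f_0,f_1,\dots$ is a walk in $F(X,u)$ labeled $x_1,x_2,\dots$, and $f_t=u$ exactly when $u$ occurs at $t$.*

*(b) If $s<t$ are clean and $X(s,t)\subseteq X$, then both ends of every exposed move in $(s,t]$ are kept. In particular, all occurrences of $u$ in $(s,t]$ are at clean times.*

*(c) If, in addition, $t$ is the first occurrence of $u$ after $s$, then $\operatorname{cost}(s,t)\le(L+1)(|X|+2)$.*

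**Proof:** (a) No bit leads into $\{z_0,\dots,z_\ell\}$ from outside this set. Moreover, $[[y]b]=[yb]$, and $[y]$ depends only on the last $L$ letters of $y$. With (P1), these facts give the first assertion. The second holds because none of $z_0,\dots,z_\ell$ has window $u$.

(b) Consider a pebble on the ground during the move. It was dropped no earlier than time $s$ and is retrieved before time $t$. So the move lies on a closed walk of exposed moves in $(s,t]$. All shallow vertices of this walk have windows in $X\cup\{\sigma_0\}$. The walk therefore avoids the corridor vertex with window $u$. By (P2), it contains no deep vertex and no $z_i$ with $i>\ell$.

(c) By (a), move $t$ is the first move of the interval to enter $u$ in the frame. Delete its edge. Condition 2 of Definition 2 follows from (b). ∎

**Lemma 4** *If $\operatorname{cost}(s)\le12A$ and $t>s$, then $|X(s,t)|\le2(t-s)/Q$.*

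**Proof:** We show by induction on $j=0,\dots,L$ that the inequality holds whenever
$$\operatorname{cost}(s)\le B-jA\quad\text{and}\quad|X(s,t)|<2^j .$$
The case $j=0$ is trivial, and the case $j=L$ is the lemma.

Suppose the statement holds for $j<L$ but fails for $j+1$ on $(s,t]$. Then $2^j\le|X(s,t)|<2^{j+1}$ and $t-s<2^jQ$. Decrease $t$ until $|X(s,t)|=2^j$. Some $u\in X(s,t)$ occurs fewer than $Q$ times in $(s,t]$.

Let $t^*$ be the first exposed move in $(s,t]$ that enters a shallow vertex with window $u$. Let $t_1<\dots<t_q$ be the clean occurrences of $u$ strictly between $s$ and $t^*$, and put $t_0=s$. The time $t_0$ is clean by Lemma 1(a). Each set $X(t_{h-1},t_h)$ omits $u$, and so has fewer than $2^j$ elements. By Lemma 3(b), $t_h$ is the first occurrence of $u$ after $t_{h-1}$.

We claim that, for $0\le h\le q$,
$$\operatorname{cost}(t_h)\le\operatorname{cost}(s)+(L+1)\Big(2h+\frac{2(t_h-s)}Q\Big).\tag{1}$$
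The added term is at most $3(L+1)Q<A$, since $h<Q$ and $2^{j+1}\le M\le Q$. So if (1) holds for $h-1$, then $\operatorname{cost}(t_{h-1})\le B-jA$. The hypothesis for $j$ then gives $|X(t_{h-1},t_h)|\le2(t_h-t_{h-1})/Q$. Lemmas 3(c) and 1(b) yield (1) for $h$.

The edge of move $t^*$ is not used earlier in $(t_q,t^*]$. Indeed, an exposed use would contradict the choice of $t^*$, and any other use would be a further clean occurrence of $u$. By Lemma 1,
$$\operatorname{cost}(t^*)\le\operatorname{cost}(s)+3(L+1)Q+5M\le\operatorname{cost}(s)+A\le B .$$
So $t^*$ is clean, a contradiction. ∎

### 3.4 Rehearsing Decoy Vertices

Next we count visits to a decoy vertex. A small frame cannot recognize such a visit, and a copy of $G$ for each visit would cost too much. We therefore use a ring of frames, only one of which can begin the recognition.

**Lemma 5** *Let $s<t$ be times at which the robot is at a decoy vertex $\delta$, and suppose it enters $\delta$ exactly $q$ times in $(s,t]$. If $\operatorname{cost}(s)\le11A$, time $t$ is clean and $t-s\le MQ/8$, then*
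$$\operatorname{cost}(s,t)\le2(L+1)(M+q\log Q).$$

**Proof:** By Lemma 4, $|X(s,t)|\le M/4$. Fewer than $M/8$ windows occur more than $Q$ times in $(s,t]$. So we can choose a window $u\notin X(s,t)\cup\{\sigma_0\}$ that occurs at most $Q$ times.

Let $t_1<\dots<t_m$ be its occurrences strictly between $s$ and $t$. They are clean by Lemma 3(b). Put $t_0=s$, $t_{m+1}=t$ and $X_h=X(t_h,t_{h+1})$. *Piece $h$* consists of the times $i$ with $t_h\le i<t_{h+1}$.

Inequality (1) follows for $h\le m$ as before, with Lemma 4 in place of the inductive hypothesis. This is legitimate because its right side never exceeds $12A$. Hence Lemma 4 applies to every piece, and $\sum_h|X_h|\le M/4$.

*Choosing a modulus.* Assign to each of the $q$ visits the index of the piece containing the last move $r$ before it. By (P2), this move comes after the previous visit to $\delta$, and $u$ occurs between this move and the visit. So the $q$ indices are distinct. Let $h^*$ be the largest. The product of its differences from the others is at most $Q^{q-1}$.

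For $P\ge7$ we have $\operatorname{lcm}(1,\dots,P)\ge2^P$ [12]. Taking $P=\lfloor q\log Q\rfloor$, we find $p\le q\log Q$ that does not divide this product. Thus no other index is congruent to $h^*$ modulo $p$.

*The ring.* For each $e\in\mathbb Z_p$, take a separate frame
$$F_e=F\Big(\bigcup_{h\equiv e}X_h,\ u\Big).$$
Redirect every edge of $F_e$ that enters $u$ to the vertex $u$ of $F_{e+1}$. Start at the vertex $f_s$ of $F_0$ and follow the robot's labels. By Lemma 3(a), during piece $h$ the walk is in $F_{h\bmod p}$, at the vertices $f_i$ defined for that frame.

If all moves in $(i,j]$ are exposed, then $i$ and $j$ lie in one piece. By Lemma 3(b), the frame of that piece keeps $v_i$ and $v_j$. So the ring satisfies condition 2 of Definition 2.

*The missing edge.* Let $\lambda$ be the word of bits followed between the last $r$ and time $t$. By (P2), $|\lambda|\le5M$. Let $F^*=F_{h^*\bmod p}$, and write $z'_\ell$ for its last corridor vertex $z_\ell$.

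For $\ell<i<|\lambda|$, add a vertex $z'_i$. It is a copy, with the same outgoing edges, of the ring vertex reached from $z_0$ in $F^*$ by the first $i$ bits of $\lambda$. Then, for $\ell\le i<|\lambda|-1$, redirect the edge of $z'_i$ labeled $\lambda_{i+1}$ to $z'_{i+1}$. For $i=|\lambda|-1$, delete that edge.

The new walk differs from the old one only in using copies. It is at a copy $z'_i$ exactly when an $r$ made in $F^*$ has just been followed by the first $i$ bits of $\lambda$. At such a time the robot in $G$ is at $z_i$ or at a deep vertex. If it has already reached the corridor vertex with window $u$, no frame keeps its position. If it has not, the current frame is still $F^*$, which does not keep $z_i$. Thus copies are never used at the ends of exposed moves, and condition 2 still holds.

The walk attempts the deleted edge exactly when $\lambda$ is completed after an $r$ made in $F^*$. Each such time is a visit to $\delta$ whose index is congruent to $h^*$. So the only such time is $t$, and we have a stand-in. It has at most $(L+1)(M/4+2p)+5M$ vertices, which is within the stated bound. ∎

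Put
$$k=\Big\lfloor\frac{\sqrt M}{4D}\Big\rfloor,\qquad T=\Big\lfloor\min\Big\{Q^2,\ \frac{kMQ}{D^2}\Big\}\Big\rfloor .$$
Since $M$ is large, $k\ge D+1$ and $T\ge M$.

**Lemma 6** *If the robot visits some lock vertex for the first time at time $s$, then the exposed moves in $(s,s+T]$ enter fewer than $k$ distinct decoy vertices.*

**Proof:** Each passage through the deep vertices meets at most $D$ decoy vertices, and two passages are separated by the entire corridor. So at most $2DT/M$ moves of the interval enter the decoy. If the lemma fails, some decoy vertex $\delta$ is entered by an exposed move, yet is entered at most $2DT/(Mk)\le Q/\log Q$ times in all.

Let $\tau_1<\dots<\tau_q$ be the moves of the interval that enter $\delta$, up to and including the first exposed one. We show that $\operatorname{cost}(\tau_q)\le B$, contradicting Lemma 1(a).

Call the intervals $(\tau_{i-1},\tau_i]$ *gaps*. Group all gaps but the last into consecutive blocks. Make each block as long as possible subject to having length at most $MQ/8$, except that a longer gap forms a block by itself. Two consecutive blocks have total length above $MQ/8$, so there are at most $16T/(MQ)+1$ blocks. Add $(0,s]$, $(s,\tau_1]$ and the last gap, if there is one, as further blocks.

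By Lemma 1(c), these further blocks and all single-gap blocks cost at most $5M$ each. Lemma 5 bounds the cost of every other block, provided the cost accumulated before it is at most $11A$. All these bounds sum to at most
$$2(L+1)\Big[\Big(\frac{16T}{MQ}+4\Big)M+q\log Q\Big]\le42(L+1)Q\le11A,$$
because $T\le Q^2$ and $M\le Q$. So Lemma 1(b) applies to the blocks in turn, and $\operatorname{cost}(\tau_q)\le11A$. ∎

### 3.5 Passing a Stage

**Lemma 7** *Fix all stages other than stage $j$, and suppose the robot first reaches $a_{j,0}$ at time $s$. With probability at least $1/2$ over stage $j$, it does not reach $a_{j+1,0}$ by time $s+T$.*

**Proof:** The run up to time $s$ does not depend on stage $j$. Time $s$ is clean by Lemma 1(c) and (a).

Form $G^\circ$ by replacing stage $j$ with a complete binary tree of depth $D$ rooted at $a_{j,0}$. Bits lead from the leaves to the start of the funnel, and $r$ leads to $z_0$. We name tree vertices by binary words. Define $\phi:G^\circ\to G$ by $\phi(y)=a_{j,0}y$ on the tree and by the identity elsewhere. This function respects all edges except possibly the bit edges at the leaf named by the key.

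Run the robot in $G^\circ$. Stop at the first time $t^\circ$ at which the exposed moves after $s$ have entered $k+D$ distinct tree or decoy vertices. Stop at $t^\circ=s+T$ if that comes first. This run is independent of stage $j$.

Let $U$ be the set of tree and decoy vertices that are ends of exposed moves in $(s,t^\circ]$. A maximal sequence of exposed moves starts at a vertex holding a pebble. It therefore re-enters that vertex, unless it lasts until $t^\circ$. So $|U|\le k+D+1\le2k$.

We exclude two events. The first is that the run visits the leaf named by the key. Its probability is at most $T/2^D\le1/4$.

The second is that $\phi$ identifies two vertices of $U$. Condition on the key. A prefix of the key is sent to a lock vertex and is identified with nothing else. Any other tree vertex $y$ is sent to a uniformly random vertex of layer $|y|$, determined by the target at which $y$ leaves the key. So $y$ is identified with a given decoy vertex with probability at most $1/w$. The same bound holds for two words that leave the key at different positions. For two words that leave it at the same position, Lemma 2 gives the bound $D/w$. The second event therefore has probability at most $2k^2D/w\le1/4$.

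If neither event happens, $\phi$ is injective on the ends of the exposed moves in $(s,t^\circ]$. By induction, the robot makes the same observations in both graphs until $t^\circ$, and its run in $G$ is the image of its run in $G^\circ$. Stage $j$ has only $D$ vertices. So if the count had reached $k+D$, the exposed moves in $G$ would have entered at least $k$ decoy vertices, contrary to Lemma 6. Hence $t^\circ=s+T$, and the robot has not reached $a_{j+1,0}$. ∎

Summing over the $w$ stages gives an expected time of at least $wT/2$. Since $D=\Theta(L)$, we obtain the following lemma. A robot that never reaches the goal is charged infinite time.

**Lemma 8** *Let $M=2^L$ be sufficiently large and let $M\le Q\le M^C$. On the random graph $G$, which has at most $5M$ vertices, every $8L^2Q$-cautious robot needs*
$$\Omega\big(\min\{MQ^2,\ M^{5/2}Q\}/L^4\big)$$
*expected moves to reach the goal.*

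### 3.6 The Lower Bound for One Pebble

It remains to show that an efficient one-pebble algorithm has to be cautious.

**Theorem 1** *Fix $d\ge2$ and $C\ge1$. Consider a zero-error one-pebble algorithm that, given $N$, learns every graph with at most $N$ vertices in $2^{o(N)}$ expected moves. For all large $n$ and all $n\le N\le n^C$, there is a graph with at most $n$ vertices on which the algorithm, given $N$, makes*
$$\Omega\big(\min\{N^2n,\ Nn^{5/2}\}/\log^{15}N\big)$$
*expected moves. For $d\ge3$ this graph has a reset label.*

**Proof:** By Section 2 we may work with three labels. Put $B_0=\lfloor N/(50\log N)\rfloor$. We claim that, with probability at least $1/2$, the coins define a $B_0$-cautious robot.

Up to isomorphism, there are at most $B_0(B_0+1)^{3B_0}\le2^{N/10}$ maps $P$ with a start vertex and at most $B_0$ vertices. Let $E_P$ be the event that the robot visits all of $P$ and then, with the pebble on the ground, first attempts a missing edge. Since unvisited vertices can be removed, a robot that is not cautious satisfies some $E_P$.

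Suppose $\Pr[E_P]>0$. Add a path of length $\ell=\lfloor N/2\rfloor$ labeled by a random binary word. Lead all edges of its last vertex to the start of $P$, and all other missing edges to its first vertex. The result is a graph with fewer than $N$ vertices, so the robot must reach the end of the path.

On the event $E_P$, the robot enters the path without its pebble and observes nothing until it reaches the end. Its next $2^{\ell-1}$ moves, as planned in the absence of observations, contain at most half of the binary words of length $\ell$. So the expected time on one of these graphs is at least $\Pr[E_P]\,2^{\ell-2}$. It follows that $\Pr[E_P]\le2^{-N/2+o(N)}$, and a union bound proves the claim.

Now take $Q=\lfloor B_0/(8\log^2N)\rfloor$, and let $M$ be the largest power of two not exceeding $\min\{n/6,Q\}$. Then $8L^2Q\le B_0$ and $M\le Q\le M^{C+1}$. Also $Q=\Omega(N/\log^3N)$ and $M=\Omega(n/\log^3N)$. The algorithm must visit the goal. Lemma 8 therefore gives the stated bound on average over the coins and $G$, and hence for some fixed $G$. ∎

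### 3.7 A Matching Algorithm for Graphs with a Reset Label

The next algorithm is not promised that a reset label exists. It is therefore one of the algorithms to which Theorem 1 applies.

**Theorem 2** *There is a zero-error one-pebble algorithm that, given $N$, learns every graph with at most $N$ vertices in $\operatorname{poly}(N)$ moves. On $n$-vertex graphs with a reset label it makes $O(Nn^{5/2}\log^2n)$ expected moves.*

**Proof:** The algorithm guesses $g=4,8,16,\dots$, up to the first guess that is at least $N$. For each guess it runs one round for each label $r$. The *candidates* of the round are the graphs with at most $g$ vertices in which $r$ leads from every vertex to one vertex, called the root.

A *query* is a list of words $y_1,\dots,y_i$. It is answered by **cycle**$(W,N)$ with $W=ry_1ry_2\cdots ry_ir$. If $r$ is a reset label, the answer is the map traversed by $W$ from the root. If the pebble is not found after the first repetition, the robot retrieves it and ends the round. Thus a query always costs $O(N|W|)$ moves.

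After each query we discard the candidates that would have answered differently. If an answer has no missing edges, we output it.

Put $m=\lceil\sqrt g\rceil$. A query is *small* if it has at most $(16+d)m$ words, each of length at most $2g$. Its *pattern* in a candidate records which of its words lead from the root to the same vertex.

**Claim:** Suppose every small query has a pattern shared by more than $9/10$ of the candidates. Then all these patterns are those of one rooted map $H$, with fewer than $2g$ vertices and no missing edges.

**Proof of claim:** For words of length at most $2g$, write $y\sim y'$ if they lead to the same vertex in more than $9/10$ of the candidates. Otherwise they do so in fewer than $1/10$. Hence $\sim$ is an equivalence relation. It is preserved by appending a letter, within the length limit, and it describes every majority pattern.

Start with the empty word as a representative. Keep adding one-letter extensions of representatives that are inequivalent to all those chosen so far. If this stops before $2g$ words are chosen, their classes form the required $H$.

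Otherwise, take $2g$ representatives. In each candidate, they include at least $g/2$ disjoint pairs whose two words lead to the same vertex. Select each representative independently with probability $2/\sqrt g$. The selection contains none of these pairs with probability at most $e^{-2}$, and has more than $16m$ words with probability at most $1/4$. So some small query of representatives shows a coincidence in more than half of the candidates. Its majority pattern then makes two representatives equivalent, a contradiction. ∎

The robot maintains a map $K$ contained in all candidates, initially the root alone. It repeats the following step.

1. If the hypothesis of the claim fails for some small query, ask that query and end the step.
2. Otherwise construct $H$, which contains $K$. Choose a spanning out-tree of $H$ that extends one of $K$, and let $y_h$ be the tree path to $h$. Let $E$ consist of $2m$ edges of $H$ outside $K$, or all such edges if there are fewer.
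3. Ask $20\log g$ independent small queries. Each contains $y_h$, $y_hx$ and $y_{h'}$ for every edge $h\xrightarrow{x}h'$ in $E$. It also contains the tree paths to $dm$ independent uniform vertices of $K$. If some pattern differs from that in $H$, end the step.
4. Ask the *large* query consisting of all words $y_hx$, for vertices $h$ of $H$ and labels $x$. Replace $K$ by the answer.

Suppose the true graph is a candidate. Call the large query *useless* if it would neither return the whole graph nor add $m$ edges to $K$. We show that each query in item 3 then finds a difference with probability at least $1/2$.

Let $\psi(h)$ be the true endpoint of $y_h$. We may assume that the words coming from $E$ show no difference. If $E$ contained all edges outside $K$, then $\psi$ would respect every edge of $H$, and the large query would return the whole graph. So $|E|=2m$.

Distinct tails in $E$ have distinct images, so $E$ corresponds to $2m$ distinct true edges. More than $m$ of these are already in $K$. Since $\psi$ is the identity on $K$, their tails $h$ satisfy $h\notin K$ and $\psi(h)\in K$. This gives more than $m/d$ distinct vertices $\psi(h)$ of $K$, and sampling any of them reveals a difference. The $dm$ samples all miss them with probability at most $e^{-m^2/g}<1/2$.

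A step that ends in item 1 or 3 discards at least a tenth of the candidates, so there are $O(g\log g)$ such steps. There are $O(\sqrt g)$ large queries that are not useless. Each step asks a useless one with probability at most $g^{-20}$. Hence, with probability $1-O(g^{-18})$, the round succeeds using queries of total length $O(g^{5/2}\log^2g)$.

We end every round when it would exceed this budget, or when no candidates remain. If all rounds fail, we run the $O(N^8)$ algorithm of [2]. On a graph with a reset label, the rounds up to the first guess $g\ge n$ cost $O(Nn^{5/2}\log^2n)$ moves. The later rounds and the fallback add $O(N)$ in expectation. ∎

## 4 Learning with No Bound on $n$

The robot now draws pebbles from an unlimited source, and we count how many it uses. It can afford to lose some of them. By Lemma 8, however, a fast robot must take risks that a fairly small map can punish. Repeating this at increasing scales gives a trade-off between moves and pebbles.

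**Theorem 3** *For every $\rho\ge2$, there is a deterministic algorithm that is given no bound and learns every $n$-vertex graph in $O(n^{\rho+4}\log n)$ moves. It uses at most $\log\log n/\log\rho+O(1)$ distinguishable pebbles.*

**Theorem 4** *Fix $d\ge2$, $\alpha\ge3$ and $\beta\ge0$. Consider a deterministic algorithm that is given no bound and learns every $n$-vertex graph in $O(n^\alpha\log^\beta n)$ moves. If $\alpha>3$, then on some graph with at most $n$ vertices it uses at least*
$$\frac{\log\log n}{\log\rho}-O(1)\quad\text{pebbles, where}\quad\rho=\max\Big\{\alpha-\frac52,\ \frac{\alpha-1}2\Big\}.$$
*If $\alpha=3$, it uses $\Omega(\log n/\log\log n)$ pebbles on some such graph.*

The bounds in the introduction follow by comparing $\rho$ with $2^{1/c}$.

**Proof (of Theorem 3):** The algorithm works in rounds with a guess $g$, initially 2. It sets $N=\lceil g^\rho\rceil$ and takes as candidates all graphs with at most $g$ vertices.

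Before each experiment it computes a word $W$, starting from a single letter. Suppose some map with a missing edge, with distinguished vertex $v$, is a $W$-map of more than half of the candidates. Append to $W$ a shortest path in that map from $vW$ to a vertex with a missing edge, followed by the missing label. This adds at most $g$ letters. Repeat until no such map exists.

To bound the length of $W$, count in each candidate the pairs $(v,e)$ for which the walk $W$ from $v$ uses the edge $e$. This count is at most $dg^2$ and never decreases. Each extension increases it in more than half of the candidates. So there are at most $2dg^2$ extensions, and $|W|=O(g^3)$.

Now run **cycle**$(W,N)$, ignoring any previously lost pebbles.

- If the pebble is lost, then $n>N$. Take a new pebble and start a round with guess $N$.
- If the returned map has no missing edges, output it.
- Otherwise, discard the candidates that do not have it as a $W$-map. These are at least half of the candidates. If none remain, then $n>g$, and we start a round with guess $2g$.

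A round has $O(g\log g)$ experiments, each costing $O((g^\rho+n^2)g^3)$ moves. The guesses at least double and never exceed $2n$. So the total is $O(n^{\rho+4}\log n)$. After $i\ge1$ losses we have $n>2^{\rho^i}$, which bounds the number of pebbles. ∎

**Proof (of Theorem 4):** We work with three labels, and put $\rho=1$ if $\alpha=3$. Let $L_0$ be a large constant, and let
$$L_{i+1}=\lceil\rho L_i+(\beta+8)\log L_i\rceil .$$
We construct maps $P_i$ with at most $2^{L_i}$ vertices. In $P_i$, the algorithm will visit every vertex and then first attempt a missing edge with at least $i$ pebbles on the ground. The map $P_0$ is a single vertex without edges.

Given $P_i$, let $\mathcal R$ be the robot that acts as the algorithm would if the attempted edge led into a new region containing no pebbles. Put $L=L_i$, $M=2^L$ and $Q=\lceil M^\rho L^{\beta+5}\rceil$.

Take any graph $G$ of Section 3.2 with these parameters. Lead all missing edges of $P_i$ to $z_0$, and redirect the edge labeled 0 at the goal to the start of $P_i$. The result is strongly connected and has at most $6M$ vertices. The algorithm must visit the goal, and from its entry into $G$ until then it acts as $\mathcal R$ does. So $\mathcal R$ reaches the goal of every such $G$ within $O(M^\alpha L^\beta)$ moves.

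By the choice of $\rho$, both $MQ^2$ and $M^{5/2}Q$ are at least $M^\alpha L^{\beta+5}$. Lemma 8 therefore shows that $\mathcal R$ is not $8L^2Q$-cautious. Take a map witnessing this, and remove its unvisited vertices. Attach it to the attempted edge of $P_i$ to obtain $P_{i+1}$.

The old pebbles remain in $P_i$, and a further pebble is on the ground when the next missing edge is attempted. Also, $P_{i+1}$ has at most $M+8L^2Q\le2^{L_{i+1}}$ vertices. This completes the construction.

Leading all missing edges of $P_i$ to its start gives a graph with at most $2^{L_i}$ vertices on which at least $i$ pebbles are used. If $\rho>1$, then $L_i\ge\rho^i$, so $\sum_i(\log L_i)/L_i$ converges and $L_i=O(\rho^i)$. If $\rho=1$, then $L_i=O(i\log i)$. The theorem follows by taking the largest $i$ with $L_i\le\log n$. ∎

## 5 Conclusions and Future Work

We have shown that protecting a pebble can be costly even in a graph with a reset label, where a robot that trusted the label could always retrieve it. For zero-error algorithms on such graphs, with $d\ge3$ and $N$ polynomial in $n$ and at least $n^{3/2}$, the cost is $\tilde\Theta(Nn^{5/2})$. When no bound is given, $O(\log\log n)$ pebbles suffice for polynomial time but not for deterministic cubic time.

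**Future Research.** We have not determined the exponents for general graphs. It is open whether $\tilde O(Nn^{5/2})$ moves suffice without a reset label, and where the additive constant in the trade-off lies between $5/2$ and $4$. For $N=n$, Theorem 1 gives only $\tilde\Omega(n^3)$, and we do not know whether this case requires more. Finally, our proofs use the fact that the algorithm never errs. A robot that may fail with constant probability might be polynomially faster.
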